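# A RANDOMIZED ALGORITHM FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS THAT HALVES THE GAP WITH $o(\sqrt n)$ NEWTON SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let $M$ be an $n\times n$ positive semi-definite matrix, not necessarily symmetric. Starting from a well-centered feasible point of the associated linear complementarity problem, the algorithm of Kojima, Mizuno and Yoshise reduces the complementarity gap by a factor $\varepsilon$ with $O(\sqrt n\log(1/\varepsilon))$ Newton systems. We show that this number is not optimal. From such a point, and in exact real arithmetic, a randomized algorithm needs in expectation only

$$O\Big(\sqrt n\ \frac{\log\log n}{\sqrt{\log n}}\ \log\frac1\varepsilon\Big)$$

Newton systems, each with one right-hand side, and $O(n^2\log(1/\varepsilon))$ other operations. It has no other access to $M$. The same bound holds for linear programs with a well-centered starting pair. Randomization is essential: a deterministic algorithm with this access needs $\Omega(\sqrt n)$ Newton systems to halve the gap.

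*Key words:* Linear complementarity problem, interior point algorithm, Newton system, randomized algorithm, rank-one update.

## 1. Introduction

For an $n\times n$ matrix $M$ and $q\in R^n$, put $\mathcal A=\{(x,y)\in R^{2n}:y=Mx+q\}$. The linear complementarity problem (LCP) asks for a nonnegative point of $\mathcal A$ whose *gap* $x^Ty$ is zero. Kojima, Mizuno and Yoshise [5] solved it in polynomial time for positive semi-definite $M$. Each iteration of their basic algorithm solves one system

$$E\,\Delta x+\Delta y=r,\qquad \Delta y=M\Delta x, \tag{1.1}$$

where $E$ is a positive diagonal matrix. We call the solution of (1.1) for one $E$ and one $r$ a *solve*. Their algorithm halves the gap with $O(\sqrt n)$ solves, as Renegar's [16] does for linear programs.

Whether the factor $\sqrt n$ is necessary is a basic question about interior point algorithms. The work bearing on it falls into three groups.

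1. *Cheaper iterations.* Rank-one updates [4, 5] and their successors [2] lower the average cost of an iteration, but not the number of iterations.
2. *Fewer solves for special problems.* The exponent $1/2$ has been lowered for unit-capacity flows [12] and for M-matrices [20]. Lee and Sidford [8] replace $n$ by the rank of a linear program, up to logarithmic factors. This gives nothing when the rank is proportional to $n$. The recent bound of Ma, Végh and Vladu [11] for sufficient matrices also reduces to $\sqrt n$ in the positive semi-definite case.
3. *Lower bounds.* Todd and Ye [19] proved a bound of order $n^{1/3}$ for a class of long-step algorithms. Mut and Terlaky [14] obtained every exponent below $1/2$ for a predictor-corrector algorithm.

We know of no earlier bound of order $o(\sqrt n)$ that covers all positive semi-definite LCPs or all linear programs. This paper gives one. For $\mu>0$ let

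$$\mathcal N(\mu)=\{(x,y)\in\mathcal A:\ (x,y)>0,\ \ x_jy_j\ge\mu\ (j=1,\dots,n),\ \ x^Ty\le4096\,n\mu\}.$$

Every point of the neighborhood used in [5] lies in one of these sets.

**Assumptions.** (i) $n$ exceeds a sufficiently large absolute constant.

(ii) $M$ is real, and $x^TMx\ge0$ for all $x\in R^n$.

(iii) A number $\mu>0$ and a point $(x^0,y^0)\in\mathcal N(\mu)$ are given.

Arithmetic is exact. A comparison, a square root, a logarithm, an integer part or a uniform random draw counts as one operation. We write $e$ for the vector of ones, $e^j$ for the $j$th unit vector, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Theorem 1.** *Under Assumptions (i)–(iii), and for $0<\varepsilon\le1/2$, there is a randomized algorithm that uses $M$ only through solves and returns a positive $(x,y)\in\mathcal A$ with $x^Ty\le\varepsilon\,(x^0)^Ty^0$. Its output is always correct. The expected number of solves is*

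$$O\Big(\sqrt n\ \frac{\log\log n}{\sqrt{\log n}}\ \log\frac1\varepsilon\Big),$$

*and the expected number of other operations is $O(n^2\log(1/\varepsilon))$.*

Appendix A shows that a deterministic algorithm needs $\Omega(\sqrt n)$ solves for $\varepsilon=1/2$, even with unlimited computation between solves. So the improvement cannot be obtained from any deterministic choice of weights, step lengths or correctors in this model.

The gain is only a power of $\log n$. We do not lower the exponent $1/2$, the constants are far from practical, and we claim no improvement in the total arithmetic cost of dense problems.

We now outline the algorithm. It builds the next interior point as an average of $O(\sqrt{n/\sigma})$ points of $\mathcal A$, which need not be nonnegative. Here $\sigma$ is a parameter. Each of these points solves a piecewise linear equation, in which only $O(\sqrt{n\sigma})$ coordinates respond linearly and typically very few respond nonlinearly. If the latter can be predicted, the point costs two solves.

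All predictions are made from one set of $O(\sqrt{n/\sigma})$ solves with random right-hand sides. These are too few to determine the submatrix on the responding coordinates. They do suffice to estimate products of about $\log n/\log\log n$ factors passing through that submatrix, and this allows $\sigma$ to be nearly $\log n$.

Several ingredients are borrowed. The coordinates of Section 2 are Minty's [13]. The averaging is related to operator splitting [10] and to proximal steps with relative errors [18], and the doubling of scales resembles Chubanov's method [1]. The random solves are kept current by rank-one updates, in the spirit of [4, 5]. Estimating low-degree matrix polynomials from a sublinear number of samples is an idea of Li, Nguyen and Woodruff [9] and of Kong and Valiant [6]. Reusing randomness through randomly shifted rounding goes back to Saks and Zhou [17]; see also [3].

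Section 2 presents the averaging algorithm, and Section 3 its randomized implementation. Section 4 analyzes the former and Section 5 the latter. Section 6 treats exact solutions and linear programs.

## 2. The averaging algorithm

It suffices to pass from a point of $\mathcal N(\mu)$ to a point of $\mathcal N(\mu/2)$. We call this a *phase*. The substitution $x_j\to x_j/(c_j\sqrt\mu)$, $y_j\to c_jy_j/\sqrt\mu$, with $c_j=(x_j^0/y_j^0)^{1/2}$, preserves Assumption (ii) and the form of (1.1). We may therefore assume

$$\mu=1,\qquad x^0=y^0\ge e,\qquad (x^0)^Ty^0\le4096\,n. \tag{2.1}$$

Given a positive *scaling vector* $d$, we describe a point $(x,y)$ by

$$p_j=x_j/d_j+d_jy_j,\qquad u_j=x_j/d_j-d_jy_j.$$

Thus $4x_jy_j=p_j^2-u_j^2$.

**Lemma 1.** (a) *There is a matrix $W$, depending on $d$, with $\|W\|\le1$, such that the differences of points of $\mathcal A$ are exactly the pairs with $\Delta u=W\Delta p$.*

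(b) *Let $D$ be diagonal with $\|D\|<1$, and let $r\in R^n$. Exactly one point of $\mathcal A$ satisfies $p=Du+r$, and one solve finds it. A product $Wr$ also costs one solve.*

(c) *Suppose that $WG$ is known for an $n\times k$ matrix $G$. When one $d_j$ is doubled or halved, $WG$ can be updated with one solve and $O(nk)$ operations.*

*Proof.* We have $\|\Delta p\|^2-\|\Delta u\|^2=4\Delta x^T\Delta y\ge0$, and $\mathcal A$ has dimension $n$. This gives (a).

Written for the difference from a known point of $\mathcal A$, the equation in (b) has the form (1.1), because $I-D$ and $I+D$ are positive diagonal matrices. The equation $\Delta p=r$ has this form too. This gives (b).

In (c), the pair $(p_j,u_j)$ becomes $\frac14(5p_j\mp3u_j,\ 5u_j\mp3p_j)$, and the other coordinates are unchanged. Compute $We^j$. For each column $g$ of $G$, add to $(g,Wg)$ the multiple of $(e^j,We^j)$ that makes the new $j$th $p$-coordinate equal to $g_j$. This is possible since $5\mp3W_{jj}>0$. □

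Fix $\sigma\ge7$ and $h=\sqrt{n/\sigma}\ge512$. Define the scalar functions

$$P(v)=\max\{|v|,64\},\qquad s(\theta)=\operatorname{sign}(\theta)\max\{|\theta|-h,0\},\qquad \psi(\theta)=\tfrac14\theta^2+\tfrac\sigma2s(\theta)^2 .$$

The algorithm maintains $d$ and a vector $\theta$ of accumulated residuals. Call $j$ *active* if $|\theta_j|>h/2$. Put $g_j(\rho)=\rho$ if $j$ is active, and $g_j(\rho)=s(\theta_j+\rho)$ otherwise.

Let $z\in\mathcal A$ have coordinates $(p,u)$, let $v\in R^n$, and put $\rho=u-v$. The pair $(z,v)$ is *admissible* if

$$p_j=P(v_j),\qquad |v_j-\psi'(\theta_j)-\sigma g_j(\rho_j)|\le|\rho_j|/8\qquad(j=1,\dots,n). \tag{2.2}$$

**Algorithm 1.**

*Step 0:* Let $d=e$, $\theta=0$, $\tau=4h$ and $Z=4h\,(x^0,y^0)$.

*Step 1:* If $\tau\ge16h$, return $Z/\tau$.

*Step 2:* Find an admissible pair $(z,v)$, with residual $\rho$.

*Step 3:* Let $\alpha$ be the largest number in $(0,1]$ with $\|\theta+\alpha\rho\|_\infty\le3h$. Add $\alpha z$ to $Z$, $\alpha$ to $\tau$, and $\alpha\rho$ to $\theta$.

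*Step 4:* For each $j$ with $|\theta_j|\ge2h$, double $d_j$ if $\theta_j>0$ and halve it otherwise; then set $\theta_j=0$. We call this a *rescaling*. Go to Step 1.

**Theorem 2.** *Assume (2.1). For any choice of admissible pairs, Algorithm 1 has the following properties, with absolute constants.*

(a) *It makes $O(h)$ iterations and $O(h)$ rescalings.*

(b) *At the start of each iteration, at most $2^{20}\sigma h$ indices are active.*

(c) *The sum of $\|\rho\|$ over all iterations is $O(n)$.*

(d) *The returned point lies in $\mathcal N(1/2)$.*

The proof is given in Section 4.

## 3. The randomized algorithm

We first describe how to carry out Step 2. From now on let

$$K=\Big\lfloor\frac{\ln n}{2000(\ln\ln n)^2}\Big\rfloor,\qquad\sigma=K-1,\qquad\gamma=1-1/K .$$

By Assumption (i), $K\ge8$ and $h\ge512$.

Write $\hat u_j=\psi'(\theta_j)$. The function $\rho\mapsto\rho+\sigma g_j(\rho)$ vanishes at $0$ and is piecewise linear with slopes $1$ or $K$. Let $r_j$ be its inverse, and define

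$$V_j(t)=\hat u_j+t-r_j(t),\qquad f_j(t)=P(V_j(t)).$$

Each $f_j$ is $\gamma$-Lipschitz. We apply these functions to vectors coordinatewise. A point of $\mathcal A$ with $p=f(u-\hat u)$, together with $v=V(u-\hat u)$, would satisfy (2.2) with no error.

Let $D$ be diagonal, with $D_{jj}=\gamma\operatorname{sign}(\theta_j)$ for active $j$ and $D_{jj}=0$ otherwise. Write

$$f(t)=f(0)+Dt+\chi(t).$$

Then

$$\chi_j\text{ is 2-Lipschitz},\qquad \chi_j(t)=0\quad\text{for }|t|\le h/8. \tag{3.1}$$

Indeed, for inactive $j$ the function $V_j$ is constant on $[-h/2,h/2]$. For active $j$ we have $V_j(t)=\hat u_j+\gamma t$ and $|\hat u_j|>h/4$, so $|V_j(t)|\ge h/8\ge64$ when $|t|\le h/8$.

**Procedure A.**

*Step A1:* Find the point of $\mathcal A$ with $p=f(0)+D(u-\hat u)$, and let $t^0$ be its vector $u-\hat u$. Set

$$B=\max\Big\{K^6,\frac{2K\|t^0\|}h\Big\},\quad \delta=\frac1{2^{14}K^3B},\quad \eta=\frac\delta{256KB},\quad \ell=\Big\lceil2K\ln\frac{4B}\delta\Big\rceil .$$

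*Step A2:* Let $w^0=\tilde w^0=0$. For $i=0,\dots,\ell-1$ define

$$c^i=\chi(t^0+\tilde w^i),\qquad w^{i+1}=W(Dw^i+c^i), \tag{3.2}$$

and obtain some $\tilde w^{i+1}$ with $\|\tilde w^{i+1}-w^{i+1}\|_\infty\le\eta h$.

*Step A3:* Let $\tilde t=t^0+\tilde w^\ell$ and $J=\{j:|\tilde t_j|\ge h/16\}$. Find the point $z\in\mathcal A$ for which, with $t=u-\hat u$,

$$p_j=f_j(\tilde t_j)\quad(j\in J),\qquad p_j=f_j(0)+D_{jj}t_j\quad(j\notin J).$$

Return $z$, with $v_j=V_j(\tilde t_j)$ for $j\in J$ and $v_j=V_j(t_j)$ for $j\notin J$.

**Theorem 3.** *Procedure A returns an admissible pair. Moreover,*

$$\|c^i\|\le12Bh,\qquad\|w^i\|\le5Bh,\qquad\|t^0\|\le2K(2K\|\rho\|+h).$$

This is also proved in Section 4. Steps A1 and A3 cost one solve each. Step A2 needs only the approximations $\tilde w^i$, and these can usually be had without a solve.

Call an iteration *regular* if $B=K^6$. In a regular iteration $\eta=2^{-22}K^{-16}$, and $\ell$ has a fixed value $\ell_0\le42K\ln K$. Put

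$$Q=2\lceil4\log_2n\rceil+1,\qquad m=\lceil h/(Q\ell_0)\rceil,\qquad\zeta=n^{-1/6}.$$

Let $G_{a,i}$ $(1\le a\le Q,\ 0\le i<\ell_0)$ be $n\times m$ matrices whose entries are independent uniform signs. If the products $WG_{a,i}$ are stored, the recursion

$$\hat w^{a,0}=0,\qquad\hat w^{a,i+1}=\frac1m(WG_{a,i})\,G_{a,i}^T(D\hat w^{a,i}+c^i) \tag{3.3}$$

requires no solve. Let $\hat w^i$ be the coordinatewise median of $\hat w^{1,i},\dots,\hat w^{Q,i}$.

The same matrices serve throughout a phase, so the iterates must not depend on them. We achieve this by rounding. For $\omega\in[1/4,3/4]$ let $[w]_\omega$ have the coordinates $\eta h\lfloor w_j/(\eta h)+\omega\rfloor$.

**Algorithm 2** (one phase).

*Step 0:* Draw the matrices $G_{a,i}$, and compute all $WG_{a,i}$ for $d=e$.

*Step 1:* Run Algorithm 1 with Procedure A, updating the stored products after each rescaling by Lemma 1(c). In an irregular iteration, compute (3.2) exactly and take $\tilde w^i=w^i$. In a regular iteration, draw a fresh uniform $\omega\in[1/4,3/4]$ for each $i\ge1$. If

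$$[\hat w^i-\zeta he]_\omega=[\hat w^i+\zeta he]_\omega, \tag{3.4}$$

take this vector as $\tilde w^i$. Otherwise compute $w^i$ from (3.2), with $i$ solves, and take $\tilde w^i=[w^i]_\omega$.

*Step 2:* If the result lies in $\mathcal N(1/2)$, return it. Otherwise start again at Step 0. Also start again as soon as an attempt has used more than $Ch$ solves, where $C$ is a sufficiently large absolute constant.

The result of an attempt is always a convex combination of points of $\mathcal A$. Hence the test in Step 2 does not involve $M$.

## 4. Proofs of Theorems 2 and 3

Three lemmas lead to Theorem 2. In the first two we fix an index $j$ and omit it from the notation.

An *epoch* consists of the iterations from the start, or from one rescaling of $j$, up to the next rescaling of $j$. During an epoch $d$ is constant, and $\theta$ is the sum of the terms $\alpha\rho$ since the epoch began. Every iteration starts with $|\theta|<2h$.

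Put $\xi=(p+v)/2$ and $\xi'=(p-v)/2$. By (2.2),

$$\xi\ge\max\{v,0\},\quad\xi'\ge\max\{-v,0\},\quad\xi+\xi'\ge64,\quad x=d(\xi+\rho/2),\quad y=(\xi'-\rho/2)/d. \tag{4.1}$$

Everything is symmetric under exchanging $x$ with $y$, $\xi$ with $\xi'$ and $d$ with $1/d$, while reversing the signs of $u,v,\rho,\theta$.

We have $\rho\,(s(\theta)+g(\rho))\ge\rho\,s(\theta+\rho)$. This is an equality for an inactive index, and it holds for an active one because $s$ is 1-Lipschitz. Therefore (2.2) gives

$$\rho v\ge\tfrac12\rho\theta+\sigma\rho\,s(\theta+\rho)-\tfrac18\rho^2. \tag{4.2}$$

**Lemma 2.** *In an epoch that ends by doubling $d$, the sum of $\alpha\xi$ is at least $4h$.*

*Proof.* Consider the last iteration of the epoch that starts with $\theta\le h$, and all later iterations of the epoch. Each of them ends with $\theta^+=\theta+\alpha\rho>h$. If $\rho>0$, then $b=\theta+\rho-h$ is positive, and (4.2) gives

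$$\xi\ge v\ge(\sigma-\tfrac18)b+\tfrac18(5\theta-h).$$

In the first of these iterations $\rho>0$, $\theta>-2h$ and $\alpha b\ge\theta^+-h$. Hence

$$\alpha\xi\ge(\sigma-1)(\theta^+-h)-2h.$$

In each later one $\theta>h$, and so $\alpha\xi\ge(\sigma-1)(\theta^+-\theta)$; this is trivial if $\rho\le0$. The epoch ends with $\theta^+\ge2h$. Summing gives at least $(\sigma-3)h\ge4h$. □

**Lemma 3.** *Let $(X,Y)$ be the $j$th pair of coordinates of $Z$. After every iteration, $X,Y>0$ and $XY\ge16h(\tau-4h)$.*

*Proof.* Consider the sum of $\alpha(x-d\xi/2)=\alpha d(\xi+\rho)/2$ over all iterations so far.

An epoch that ends by doubling $d$ contributes at least $3hd$, by Lemma 2. Any other epoch contributes at least $-\frac32hd$, since $|\theta|\le3h$. Thus each completed epoch contributes at least the change in $3hd$ caused by its rescaling. With $d$ denoting the current scale, the whole sum is at least $3h(d-1)-\frac32hd\ge-3h$. Initially $X\ge4h$. By symmetry,

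$$X\ge h+\tfrac12\sum\alpha d\xi,\qquad Y\ge h+\tfrac12\sum\alpha\xi'/d. \tag{4.3}$$

Let $d_{\min}$ and $d_{\max}$ be the extreme values of $d$ so far. If $d_{\max}>1$, some epoch with scale $d_{\max}/2$ ended by doubling. So (4.3) and Lemma 2 give $X\ge hd_{\max}$, which also holds if $d_{\max}=1$. Likewise $Y\ge h/d_{\min}$.

Combining these bounds with (4.3) gives $XY\ge\frac h2\sum\alpha\xi$ and $XY\ge\frac h2\sum\alpha\xi'$. Now take the mean of the two inequalities, and use $\xi+\xi'\ge64$ and $\sum\alpha=\tau-4h$. □

**Lemma 4.** *In each iteration, the point $z=(x,y)$ satisfies*

$$\alpha x^Ty\le1024\,n\alpha-\tfrac12\sum_j\big(\psi(\theta_j+\alpha\rho_j)-\psi(\theta_j)\big)-\tfrac1{16}\alpha\|\rho\|^2 .$$

*Proof.* In each coordinate, convexity and (4.2) give

$$\psi(\theta+\alpha\rho)-\psi(\theta)\le\alpha\big(\tfrac12\theta\rho+\tfrac14\rho^2+\sigma\rho\,s(\theta+\rho)\big)\le\alpha\big(\rho v+\tfrac38\rho^2\big).$$

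Also $4xy=P(v)^2-(v+\rho)^2\le4096-2\rho v-\rho^2$. Combine the two inequalities and sum over the coordinates. □

*Proof of Theorem 2.* By Assumption (ii), the gap is a convex function on $\mathcal A$. Hence, after any iteration,

$$\tau\cdot\operatorname{gap}(Z/\tau)\le4h\cdot4096\,n+\sum\alpha x^Ty. \tag{4.4}$$

The left side is nonnegative by Lemma 3, and $\tau\le17h$. Each rescaling lowers $\sum_j\psi(\theta_j)$ by at least $\sigma h^2/2$. If $k$ rescalings have been made, summing Lemma 4 therefore yields

$$\tfrac12\sum_j\psi(\theta_j)+\tfrac14k\sigma h^2+\tfrac1{16}\sum\alpha\|\rho\|^2\le2^{15}nh=2^{15}\sigma h^3. \tag{4.5}$$

Thus $k\le2^{17}h$. Every iteration with $\alpha<1$ causes a rescaling, and at most $13h$ iterations have $\alpha=1$. This proves (a).

An active index has $\psi(\theta_j)\ge h^2/16$, so (4.5) proves (b).

If $\|\rho\|\ge h$, then $\alpha\|\rho\|\ge h$ by the choice of $\alpha$, and hence $\|\rho\|\le\alpha\|\rho\|^2/h$. By (4.5), these iterations contribute $O(n)$ to the sum in (c). The others contribute $O(h^2)$. This proves (c).

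At termination $16h\le\tau\le17h$. By Lemma 3, each product $x_jy_j$ of the returned point is at least $192/289>1/2$. By (4.4) and Lemma 4, its gap is at most $1024n+1024n$. This proves (d). □

*Proof of Theorem 3.* By Lemma 1(a), the points of $\mathcal A$ are characterized by

$$u-\hat u=t^0+W(p-f(0)-Dt^0). \tag{4.6}$$

The map $\mathcal T(t)=t^0+W(f(t)-f(0)-Dt^0)$ is a $\gamma$-contraction. Let $t^*$ be its fixed point. We have $\mathcal T(0)=(I-WD)t^0$ and $\|t^*-\mathcal T(0)\|\le\gamma\|t^*\|$. It follows that

$$\|t^*\|\le2K\|t^0\|\le Bh,\qquad\|t^0\|\le2K\|t^*\|. \tag{4.7}$$

Put $t^i=t^0+w^i$. By (3.2),

$$t^{i+1}=\mathcal T(t^i)+W(c^i-\chi(t^i)).$$

By (3.1), the vector $c^i-\chi(t^i)$ has entries of size at most $2\eta h$, and it vanishes wherever $|t^i_j|<h/16$. Its norm is therefore at most $32\eta\|t^i\|$. So $a_i=\|t^i-t^*\|/h$ satisfies $a_0\le2B$ and $a_{i+1}\le\gamma a_i+32\eta(a_i+B)$. Since $32\eta\le1/(2K)$,

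$$a_i\le2B\exp(-i/(2K))+\delta/4 .$$

In particular $\|t^i\|\le4Bh$, which gives the stated bounds on $c^i$ and $w^i$. Also $\|\tilde t-t^*\|_\infty\le\delta h$.

We turn to Step A3. For $j\in J$ we have $|t_j^*|\ge h/32$, so $|J|\le(32B)^2$. For $j\notin J$ we have $\chi_j(t_j^*)=0$. Hence (4.6) gives

$$\|t-t^*\|\le\|p-f(t^*)\|\le\gamma\|t-t^*\|+32B\delta h.$$

With $\kappa=h/(256K^2)$, we conclude that

$$\|t-t^*\|\le\kappa/2,\qquad\|t-\tilde t\|_\infty\le\kappa .$$

If $j\notin J$, then $|t_j|\le h/8$, so $p_j=f_j(t_j)$ and $\rho_j=r_j(t_j)$. Thus (2.2) holds with no error.

If $j\in J$, then $p_j=P(v_j)$, $v_j-\hat u_j=\sigma g_j(r_j(\tilde t_j))$ and $\rho_j=r_j(\tilde t_j)+t_j-\tilde t_j$. Hence

$$|\rho_j|\ge\frac h{16K}-\kappa\ge\frac h{32K}.$$

Since $g_j$ is 1-Lipschitz, the error in (2.2) is at most $\sigma\kappa\le|\rho_j|/8$. So the pair is admissible.

In both cases $|t_j|\le2K|\rho_j|$. Thus $\|t^*\|\le2K\|\rho\|+h$, and (4.7) gives the last assertion. □

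## 5. Evaluation of the total number of solves

The next lemma explains the choice of $K$. The variance of (3.3) grows at each step by a factor governed by the number of active indices, which is much smaller than $n$.

**Lemma 5.** *Fix $W$, $D$ and $c^0,\dots,c^{\ell_0-1}$ independently of the $G_{a,i}$. Suppose that $\|W\|\le1$ and $\|c^i\|\le12K^6h$, and that $D$ is diagonal with $\|D\|\le1$ and at most $N=2^{20}\sigma h$ nonzero entries. Then, for each $i\le\ell_0$ and each $j$,*

$$\Pr\{|\hat w^i_j-w^i_j|>\zeta h\}\le n^{-4}.$$

*Proof.* For a vector $g$ of independent uniform signs and fixed $b,b'\in R^n$,

$$\operatorname{Var}(b'^Tg\,g^Tb)=\sum_{k<l}(b'_kb_l+b'_lb_k)^2\le2\|b'\|^2\|b\|^2.$$

Fix $a$, and put $b^i=D\hat w^{a,i}+c^i$ and $\nu^i=\hat w^{a,i+1}-Wb^i$. Condition on $G_{a,0},\dots,G_{a,i-1}$. Then $\nu^i$ has mean zero, and its inner product with any fixed vector of norm at most one has variance at most $2\|b^i\|^2/m$. Summing over the nonzero rows of $D$ gives

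$$\mathrm E\|D\hat w^{a,i+1}\|^2\le\Gamma\,\mathrm E\|b^i\|^2,\qquad\Gamma=1+2N/m.$$

By induction and Minkowski's inequality,

$$\mathrm E\|b^i\|^2\le(i+1)^2\,\Gamma^i\,(12K^6h)^2.$$

Next,

$$\hat w^{a,i}-w^i=\sum_{l<i}(WD)^{i-1-l}\nu^l$$

is a sum of martingale differences. So each of its coordinates has mean square at most

$$\frac2m\,\ell_0^3\,\Gamma^{\ell_0}(12K^6h)^2. \tag{5.1}$$

We have $\Gamma=O(\sigma Q\ell_0)$, so $\Gamma\le(\ln n)^4$ by Assumption (i). Therefore

$$\ell_0\ln\Gamma\le168K(\ln\ln n)^2\le0.1\ln n.$$

Since $m=n^{1/2-o(1)}$, the quantity (5.1) is at most $n^{-0.4+o(1)}h^2\le\zeta^2h^2/8$. By Chebyshev's inequality, each of the $Q$ independent estimates errs by more than $\zeta h$ with probability at most $1/8$. Their median does so with probability at most $2^Q8^{-Q/2}\le n^{-4}$. □

**Lemma 6.** *Let $\|w\|\le5K^6h$ and $\eta=2^{-22}K^{-16}$, and let $\omega$ be uniform in $[1/4,3/4]$. Then*

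$$\Pr\{[w-2\zeta he]_\omega\ne[w+2\zeta he]_\omega\}\le n^{-1/6+o(1)}.$$

*Proof.* Since $2\zeta<\eta/8$, a coordinate with $|w_j|\le\eta h/8$ is rounded to zero in both vectors. There are at most $(40K^6/\eta)^2$ other coordinates. In each of them, the two roundings differ with probability at most $8\zeta/\eta$. □

*Proof of Theorem 1.* Consider one attempt of Algorithm 2. Define a *reference run* that uses the same numbers $\omega$, has no limit on solves, and in regular iterations always computes $w^i$ exactly and takes $\tilde w^i=[w^i]_\omega$. Theorems 2 and 3 apply to this run. It is determined by the numbers $\omega$, and is therefore independent of the $G_{a,i}$.

Form the estimates (3.3) along the reference run. Conditionally on the numbers $\omega$, Lemma 5 applies to each regular iteration, by Theorem 2(b) and Theorem 3. There are $O(nh\ell_0)\le n^2$ estimated coordinates. So, with probability at least $1-n^{-2}$, all of them are accurate to within $\zeta h$.

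On this event, (3.4) implies that both of its sides equal $[w^i]_\omega$, because rounding is monotone. By induction, the attempt then coincides with the reference run for as long as it is not stopped by the limit $Ch$. We count its solves on this event.

- Step 0 uses $Q\ell_0m=O(h)$ solves.
- The rescalings and Steps A1 and A3 use $O(h)$ solves, by Theorem 2(a).
- An irregular iteration uses a further $\ell=O(K\ln B)=O(BK^{-5}\ln K)$ solves, since $B>K^6$. By Theorem 3, $B\le4K^2(2K\|\rho\|/h+1)$ in such an iteration. By Theorem 2(a) and (c), these values of $B$ sum to $O(K^4h)$. So the irregular iterations use $O(h)$ solves in all.
- A failure of (3.4) costs at most $\ell_0$ solves. It can occur only if the event of Lemma 6 occurs in the reference run, where each $\omega$ is independent of the vector it rounds. There are $O(h\ell_0)$ roundings, so the expected total cost is at most $O(h\ell_0^2)\,n^{-1/6+o(1)}=o(h)$.

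By Markov's inequality and Theorem 2(d), an attempt succeeds with probability at least $1/2$ if $C$ is large enough. A phase therefore uses an expected number

$$O(h)=O\big(\sqrt n\,\log\log n/\sqrt{\log n}\big)$$

of solves.

A regular iteration or a rescaling takes $O(nmQ\ell_0)=O(nh)$ other operations. The remaining work is $O(n)$ per solve. Each iteration and each rescaling uses a solve, so any attempt takes $O(nh^2)=O(n^2)$ other operations.

Finally, the initial gap is at least $n\mu$, and after $k$ phases the gap is at most $4096\,n\mu\,2^{-k}$. Thus $\lceil\log_2(4096/\varepsilon)\rceil$ phases suffice. □

## 6. Exact solutions and linear programs

For integer data of size $L$, Assumption (iii) can be removed as in [5]. Section 6 of [5] constructs a positive semi-definite LCP of order $n+1$ and size $L'\le4L$. It has a known point of gap at most $2^{3L}$, whose products $x_jy_j$ are within ten percent of their mean. An exact solution of this LCP either solves the original one or shows that it has no solution. Appendix B of [5] obtains an exact solution from any feasible point of gap below $2^{-2L'}$ in $O(n^3)$ operations.

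Theorem 1 thus gives an exact algorithm with an expected $O(\sqrt n\,L\log\log n/\sqrt{\log n})$ solves for the enlarged matrix, and $O(n^2L+n^3)$ other operations.

Our proofs used only three facts: $\mathcal A$ is an $n$-dimensional affine set, its differences satisfy $\Delta x^T\Delta y\ge0$, and a solve finds the difference with $E\Delta x+\Delta y=r$. For a linear program $\min\{c^Tx:Ax=b,\ x\ge0\}$ with $A$ of full row rank, these facts hold for

$$\mathcal A=\{(x,y):Ax=b,\ y-c\in\operatorname{range}A^T\}.$$

A solve is then one system with matrix $AE^{-1}A^T$, together with one product with each of $A$ and $A^T$. Hence Theorem 1 holds for linear programs of any rank, given a primal-dual pair in $\mathcal N(\mu)$.

## 7. Conclusions

For positive semi-definite LCPs with a well-centered starting point, the $O(\sqrt n)$ Newton systems that [5] uses to halve the gap are not necessary. With randomization, $O(\sqrt n\log\log n/\sqrt{\log n})$ suffice. Without it, $\sqrt n$ is the right order when $M$ is accessible only through Newton systems.

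Theorem 2 allows $\sigma$ to be a power of $n$. The restriction on $\sigma$ comes from the factor $\Gamma^{\ell_0}$ in (5.1). Whether a randomized algorithm can attain $n^{1/2-c}$ solves for some $c>0$ remains open.

## Appendix A. Randomization is necessary

We use a resisting oracle in the sense of Nemirovski and Yudin [15]. Kornowski and Shamir [7] apply this technique to matrix games accessed through matrix-vector products. The notation of this appendix is independent of Sections 2–5.

**Theorem A.** *There is a constant $c>0$ with the following property for all large $n$. Let a deterministic algorithm receive $q$ and the center $(e,e)$, and access $M$ only through at most $c\sqrt n$ solves. Then, for some real symmetric positive semi-definite $M$ with $q=e-Me$, it fails to return a nonnegative point of $\mathcal A$ with gap at most $n/2$.*

**Lemma A.** *Let $G$ be symmetric positive definite on $R^F$, where $|F|=n-O(\sqrt n)$ and $n$ is large, and let $\rho\in R^F$. One can choose distinct random indices $i,i',j,j'\in F$, each taking any given value with probability at most $3/n$, and vectors $a,b$, such that*

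$$\rho\in\operatorname{span}(a,Gb),\quad a^Tb=0,\quad\|a\|,\|b\|\le2,\quad a_i,\,b_j\ge\tfrac14,\quad a_{i'},\,b_{j'}\le-\tfrac14 .$$

*Proof.* We may assume $\rho\ne0$, and we may multiply $G$ by a positive scalar. As this scalar grows, each diagonal entry of $U=G(I+G)^{-1}$ increases continuously from $0$ to $1$. Choose it so that $F$ splits into two halves, of sizes differing by at most one, with $U_{ll}\ge1/2$ on the first and $U_{ll}\le1/2$ on the second. Put $w=(I+G)^{-1}\rho$.

Draw $i,i'$ uniformly from the first half and $j,j'$ from the second. Condition on the four indices being distinct, on $|w_l|\le\|w\|/16$ for each of them, and on $|U_{ll'}|\le1/16$ for each pair of them. Since $\|U\|\le1$, these conditions hold with probability $1-O(1/n)$. This gives the bound $3/n$.

Let $k=e^i-e^{i'}-e^j+e^{j'}$, $a=Uk+\kappa w$ and $b=a-k$. Then $a+Gb=\kappa\rho$, and

$$a^Tb=\kappa^2\|w\|^2+\kappa\,w^T(2U-I)k-k^TU(I-U)k .$$

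Since $0<k^TU(I-U)k\le1$, this quadratic has a root with $0<|\kappa|\,\|w\|\le1$. For this root, $\|a\|^2+\|b\|^2=\|k\|^2=4$. Each of the four entries in the statement has a main term of the required sign and of size at least $1/2$, and four further terms of size at most $1/16$. □

*Proof of Theorem A.* We take $M=n^2\Pi$, where $\Pi$ is the orthogonal projection onto $\mathcal L^\perp$ for a subspace $\mathcal L$ to be chosen. A *request* $(H,r)$, with $H$ symmetric positive definite, asks for the decomposition of $r$ in $\mathcal L\oplus H\mathcal L^\perp$. The solve (1.1) is answered by the request $(I+n^2E^{-1},E^{-1}r)$, and $q$ by the request $(I,e)$. So it suffices to answer $T=\lfloor c\sqrt n\rfloor+1$ requests. Let $\delta=32/\sqrt n$, and take $c$ so small that $\delta T\le1/20$.

*Answering the requests.* We maintain orthogonal subspaces $V,V'$ of $R^n$, an index set $F$, and linear maps $\Phi,\Psi:R^F\to R^n$ with

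$$V'^\perp=V\oplus\Phi R^F,\qquad V^\perp=V'\oplus\Psi R^F,\qquad(\Phi a)^T\Psi b=a^Tb. \tag{A.1}$$

Initially $V=V'=\{0\}$, $F=\{1,\dots,n\}$ and $\Phi=\Psi=I$.

Given $(H,r)$, use the inner product with matrix $H^{-1}$. Let $\pi$ be the orthogonal projection onto the complement of $V+HV'$, which has dimension $|F|$. By (A.1), the inner product of $\pi\Phi a$ and $\pi H\Psi b$ is $a^Tb$. So both maps are isomorphisms onto this complement, and $G=(\pi\Phi)^{-1}\pi H\Psi$ is symmetric positive definite. Apply Lemma A to $G$ and $\rho=(\pi\Phi)^{-1}\pi r$.

Let $F'=F\setminus\{i,i',j,j'\}$ and $m'=|F'|$. Define $a^\circ$ to be $1$ at $i,i'$ and $\delta$ on $F'$. Choose its entries at $j,j'$ to have sum $-\delta^2m'/2$ and to make $b^Ta^\circ=0$; this is possible since $b_j\ne b_{j'}$. Define $b^\circ$ symmetrically, with ones at $j,j'$. Then the planes $A=\operatorname{span}(a,a^\circ)$ and $B=\operatorname{span}(b,b^\circ)$ are orthogonal. Restriction to $\{i,i'\}$ is bijective on $A$, and restriction to $\{j,j'\}$ is bijective on $B$.

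Let $\varphi$ extend a vector on $F'$ to the unique vector in $B^\perp$ that vanishes at $i,i'$. Let $\varphi'$ extend it to the unique vector in $A^\perp$ that vanishes at $j,j'$. Replace $(V,V',F,\Phi,\Psi)$ by

$$(V+\Phi A,\ V'+\Psi B,\ F',\ \Phi\varphi,\ \Psi\varphi').$$

This preserves (A.1), and now $r\in V+HV'$. We return this decomposition. It is correct for every $\mathcal L$ with $V\subset\mathcal L\subset V'^\perp$.

*Fixing the random choices.* Fix a step and its vector $b$. At any later step, with indices $j,j'$, the quantity $|b_j|+|b_{j'}|$ has conditional mean at most $12/\sqrt n$ and conditional second moment at most $48/n$. For small $c$ the conditional means sum to at most $1/64$. By Chebyshev's inequality for martingales,

$$\sum_{\text{later steps}}(|b_j|+|b_{j'}|)\le\frac1{32} \tag{A.2}$$

fails with probability $O(T/n)$. The same holds for $a$ and the later indices $i,i'$. For small $c$, all $2T$ of these inequalities hold with positive probability. Fix such an outcome.

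*A nonnegative complementary pair.* Number the steps $s=0,\dots,T-1$, and let $\tau_s=(1-\delta)^s\ge0.95$. Put $\bar x^{(T)}=0$ and, with the objects of step $s$,

$$\bar x^{(s)}-\tau_se=\varphi(\bar x^{(s+1)}-\tau_{s+1}e)-\tau_sa^\circ .$$

Then $\bar x^{(s)}$ extends $\bar x^{(s+1)}$ and vanishes at $i,i'$. Since $\bar x^{(s)}-\tau_se$ is orthogonal to $b^\circ$ and $b$, the entries at $j,j'$ satisfy

$$\bar x_j+\bar x_{j'}=\tau_s(2+\delta m'-\delta^2m'/2)-\delta\,e^T\bar x^{(s+1)},$$

$$b_j\bar x_j+b_{j'}\bar x_{j'}=\tau_se^Tb-b_{F'}^T\bar x^{(s+1)}.$$

We show by backward induction that these two entries are nonnegative and have a sum in $[\delta n/2,\,2\delta n]$. The induction hypothesis gives $0\le\delta e^T\bar x^{(s+1)}\le\delta n/10$, so the first equation gives the bounds on the sum. By (A.2), the right side of the second equation has size at most $2\sqrt n+\delta n/16=\delta n/8$. If one entry were negative, the other would exceed $\delta n/2$, and the left side would have size greater than $\delta n/8$. This completes the induction.

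Let $\bar x=\bar x^{(0)}$, and construct $\bar y$ symmetrically. Both are nonnegative, $\bar x^T\bar y=0$, and $\|e-\bar y\|\le n$. In terms of the final objects,

$$e-\bar x\in V+\tau_T\Phi e,\qquad e-\bar y\in V'+\tau_T\Psi e.$$

*Conclusion.* The algorithm returns the same point $(x,y)$ for $\mathcal L=V$ and for $\mathcal L=V'^\perp$. Suppose that this point is nonnegative and lies in $\mathcal A$ in both cases. The first case gives $x-e-(y-e)/n^2\in V$, and the second gives $y-e\in V'$. By (A.1),

$$x^Ty\ \ge\ (x-\bar x)^T(y-\bar y)\ =\ (n-4T)\tau_T^2+\frac{(y-e)^T(y-\bar y)}{n^2}\ \ge\ 0.8\,n-\frac14\ >\ \frac n2 .$$

So the algorithm fails in at least one of the two cases. □
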